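# Exact stability conditions and tight security bounds for networked switched systems under Bernoulli deception and DoS attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies discrete-time switched linear systems with given feedback gains and dwell-time switching, under independent Bernoulli deception and denial-of-service (DoS) attacks. The sufficient criterion of Zhao, Zuo, Tan, Wang and Zhang for mean square practical stability is replaced by a necessary and sufficient one. For a fixed stable system, the least asymptotic bound and the least security level are computed to accuracy $\varepsilon$ in a number of operations polynomial in $1/\varepsilon$. Two further results hold when the attack-free loop is stable and the attack probabilities stay away from 0 and 1. Under a reachability condition, bounded adaptive deception is worse than white noise by at most a constant factor, uniformly up to the stability boundary. Under a rank condition, which is generic when there are no more inputs than states, the least asymptotic bound has order $(1-\rho)^{-1}$, where $\rho$ is the mean square growth rate, and the new criterion attains this order. If, in addition, no admissible switching keeps the open loop bounded, quadratic Lyapunov arguments with deterministic multipliers cannot improve on order $(1-\rho)^{-2}$.

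## 1 Introduction

Switched systems describe plants whose dynamics change among finitely many modes. Switching can destabilize a family of stable modes, and the usual remedy is a dwell time between switches (Liberzon (2003)). When the loop is closed over a network, attacks must also be considered. A DoS attack blocks packets, so that the controller works with an old state and possibly a wrong mode. A deception attack replaces the state by false data.

For non-switched systems, mean square security under randomly occurring attacks was studied by Ding et al. (2016). The closest work to ours is Zhao et al. (2024), which treats switched systems under both attacks, including the mode mismatch caused by DoS. Its Theorem 1 gives sufficient linear matrix inequalities (LMIs), a dwell time, an asymptotic bound and a security level. It requires a bound on the growth during mismatch and a bound on the jump of the Lyapunov function at a switch. Later papers consider other controllers and applications, such as sliding mode control under DoS (Meng et al. (2025)) and platoons under false data (Eslami and Yu (2026)).

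For unforced systems, exact LMI hierarchies are known; see Lee and Dullerud (2006), Philippe et al. (2016) and Xiang (2021). Lutz and Stilwell (2014) obtained such hierarchies for the mean square stability and the $\ell_2$ gain of switched Markov jump systems. These results do not determine the effect of a persistent, bounded input chosen by an attacker who observes the system. This raises two questions. How large can such an attacker make the state, and can a Lyapunov criterion find the right size?

The contributions are as follows. Throughout, the gains are given and the switching signal is time-dependent.

1) A necessary and sufficient criterion for practical stability is obtained for every dwell time (Theorem 1). Its converse part adapts known constructions. Its new feature is that the cross term between state and attack is bounded by a first-moment function.

2) If the attack-free loop is stable and a reachability condition holds, the worst bounded attack is within a constant factor of white noise (Theorem 2). The factor is uniform on compact sets of attack probabilities in $(0,1)^2$, however small the stability margin.

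3) With a rank condition in place of reachability, the exact order of the least asymptotic bound is found, and Theorem 1 attains it. If the open loop is unbounded under every admissible signal, quadratic arguments such as that of Zhao et al. (2024) lose at least a factor of order $(1-\rho)^{-1}$ (Theorem 3).

4) For every practically stable system, the least asymptotic bound and security level are computed with an explicit error bound, together with a nearly worst attack (Theorem 4).

Section 2 describes the model and Section 3 states the results. Section 4 contains two examples, and Section 5 concludes. The proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. $P\succeq0$ means that $P$ is positive semidefinite, and $*$ marks a block given by symmetry. A word is a finite string of modes, $|\omega|$ is its length, $\emptyset$ is the empty word, and $\sigma[j,k)$ is the word $\sigma(j)\cdots\sigma(k-1)$.

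## 2 Problem formulation

As in Zhao et al. (2024), the plant and the controller are
$$x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k),\qquad u(k)=K_{\bar\sigma(k)}\bar x(k).\tag{1}$$
Here $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$ and $\sigma(k)\in\{1,\dots,m\}$. The controller holds the state $\bar x$ and the mode $\bar\sigma$, which equal $x$ and $\sigma$ when no attack occurs. The attack indicators $\alpha(k),\beta(k)$, $k\ge0$, are mutually independent Bernoulli variables with means $\bar\alpha\in[0,1]$ and $\bar\beta\in[0,1)$.

**Deception attack:** If $\alpha(k)=1$ and $\beta(k)=0$, then $\bar\sigma(k)=\sigma(k)$ and $\bar x(k)=x_a(k)$, where
$$\|x_a(k)\|\le\gamma\tag{2}$$
for a given $\gamma>0$. This is the form of the bound used in the proofs of Zhao et al. (2024). The attacker may adapt to the past. Precisely, $x_a(k)$ is measurable with respect to the $\sigma$-field $\mathcal F_k$ generated by the indicators before time $k$ and by private randomness independent of all indicators.

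**DoS attack:** If $\beta(k)=1$, then $\bar x(k)=\bar x(k-1)$ and $\bar\sigma(k)=\bar\sigma(k-1)$, whatever the value of $\alpha(k)$.

Let the outcome $\theta(k)$ be $0$ for a clean step, $1$ for deception and $2$ for DoS. The corresponding probabilities are
$$\pi_0=(1-\bar\alpha)(1-\bar\beta),\qquad \pi_1=\bar\alpha(1-\bar\beta),\qquad \pi_2=\bar\beta .$$
DoS freezes $\bar x$ and $\bar\sigma$ together, so it simply gives $u(k)=u(k-1)$. Put $z(k)=[x^\top(k),u^\top(k-1)]^\top\in\mathbb R^d$, where $d=n_x+n_u$ and $z(0)$ is arbitrary. Then $x=Cz$ with $C=[I\ \ 0]$, and
$$z(k+1)=F_{\sigma(k),\theta(k)}z(k)+\mathbf 1_{\{\theta(k)=1\}}G_{\sigma(k)}x_a(k),\tag{3}$$
where
$$F_{p,0}=\begin{bmatrix}A_p+B_pK_p&0\\K_p&0\end{bmatrix},\quad F_{p,1}=\begin{bmatrix}A_p&0\\0&0\end{bmatrix},\quad F_{p,2}=\begin{bmatrix}A_p&B_p\\0&I\end{bmatrix},\quad G_p=\begin{bmatrix}B_pK_p\\K_p\end{bmatrix}.$$
Write $\bar G=\max_p\|G_p\|$.

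**Remark 1.** Storing the held input is standard for lossy links (Schenato (2009)). Here it removes the controller mode from the model, so the asynchronous stage needs no separate analysis.

**Definition 1.** Fix an integer dwell time $\tau\ge1$. A deterministic signal $\sigma$ is *admissible* if consecutive switching instants are at least $\tau$ apart. The set of words of length $k$ that occur in admissible signals is $\mathcal W_k$, and these words are also called admissible.

For $\omega=p_0\cdots p_{k-1}$ let
$$\Phi_\omega=F_{p_{k-1},\theta(k-1)}\cdots F_{p_0,\theta(0)},\qquad \mathcal L_\omega(P)=\mathbb E\{\Phi_\omega^\top P\Phi_\omega\},$$
with $\Phi_\emptyset=I$. The maps $\mathcal L_\omega$ preserve the order $\preceq$, and $\mathcal L_{\omega\xi}=\mathcal L_\omega\circ\mathcal L_\xi$. Define
$$a_k=\max_{\omega\in\mathcal W_k}\|\mathcal L_\omega(I)\|,\qquad b_k=\max_{\omega\in\mathcal W_k}\mathbb E\|\Phi_\omega\|,\qquad \rho=\lim_{k\to\infty}a_k^{1/k}.\tag{4}$$
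Both sequences are submultiplicative. Hence the limit exists and $a_k\ge\rho^k$.

**Definition 2.** The system is *practically stable in the mean square sense*, with asymptotic bound $\psi$, if there are $c>0$ and $\eta\in(0,1)$ such that
$$\mathbb E\|x(k)\|^2\le c\,\eta^k\|z(0)\|^2+\psi\tag{5}$$
for all $k$, all $z(0)$, all admissible signals and all attacks satisfying (2).

**Definition 3.** The *least security level* $\ell^*(z_0)$ is the supremum of $\mathbb E\|x(k)\|^2$ over all times, admissible signals and attacks satisfying (2), with $z(0)=z_0$. Put $\psi^*=\ell^*(0)$. Two variants of $\psi^*$ are obtained by changing the class of attacks:

- $\psi_{\rm w}$ uses only the *white attack*, in which the $x_a(k)$ are independent and uniform on the sphere of radius $\gamma$.
- $\psi_{\rm ms}$ allows all adapted attacks with $\mathbb E\|x_a(k)\|^2\le\gamma^2$ for every $k$.

Clearly $\psi_{\rm w}\le\psi^*\le\psi_{\rm ms}$.

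**Remark 2.** Zhao et al. (2024) measure $\tilde x(k)=[x^\top(k),\bar x^\top(k-1)]^\top$. Since
$$\mathbb E\|\bar x(k)\|^2\le\pi_2\mathbb E\|\bar x(k-1)\|^2+\pi_0\mathbb E\|x(k)\|^2+\pi_1\gamma^2,$$
an asymptotic bound $\psi$ for $x$ gives the bound $(2-\bar\alpha)\psi+\bar\alpha\gamma^2$ for $\tilde x$. Lower bounds for $x$ apply to $\tilde x$ directly.

## 3 Main Results

### 3.1 A necessary and sufficient criterion

Consider a finite directed graph whose edges $e=(s,p,t)$ lead from a node $s$ to a node $t$ and carry a mode $p$. It is *path-complete* if every admissible signal labels an infinite path (Ahmadi et al. (2014); Philippe et al. (2016)). We use two examples.

- The *clock graph* has nodes $(p,j)$, $1\le j\le\tau$. Edges labelled $p$ lead from $(p,j)$ to $(p,\min\{j+1,\tau\})$, and from $(p,\tau)$ to $(q,1)$ for $q\ne p$. Its paths carry exactly the admissible words.
- The graph $\mathcal G_M$ has node set $\mathcal W_M$. Each $p_0\cdots p_M\in\mathcal W_{M+1}$ gives the edge $(p_0\cdots p_{M-1},\,p_0,\,p_1\cdots p_M)$.

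The graphs serve only for analysis. The controller remains (1).

**Theorem 1.** *(a) Let a path-complete graph and scalars $\lambda,\nu\in(0,1)$ be given. Suppose that there are matrices $P_s\succeq C^\top C$ and $S_e$, seminorms $W_s$ on $\mathbb R^d$, and scalars $\epsilon,g\ge0$ such that, for every edge $e=(s,p,t)$ and all $z,w$,*
$$\begin{bmatrix}\mathcal L_p(P_t)-\lambda P_s&*\\ \pi_1G_p^\top P_tF_{p,1}-S_e&\ \pi_1G_p^\top P_tG_p-\epsilon I\end{bmatrix}\preceq0,\tag{6}$$
$$\|S_ez\|\le W_s(z),\qquad \sum_{i=0}^2\pi_iW_t(F_{p,i}z)\le\nu W_s(z),\qquad \pi_1W_t(G_pw)\le g\|w\|.\tag{7}$$
*Then system (1) is practically stable in the mean square sense, and*
$$\psi^*\le\psi:=\frac{\gamma^2}{1-\lambda}\Big(\epsilon+\frac{2g}{1-\nu}\Big),\qquad \ell^*(z_0)\le\max_s\Big\{\max\{z_0^\top P_sz_0,\psi\}+\frac{2\gamma W_s(z_0)}{1-\nu}\Big\}.\tag{8}$$

*(b) The following statements are equivalent:*

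*(i) the system is practically stable in the mean square sense;*

*(ii) $\rho<1$;*

*(iii) for some $M$ and $\lambda\in(0,1)$, the LMIs (6) and $P_s\succeq C^\top C$ are feasible on $\mathcal G_M$ with $S_e=0$.*

*When they hold, $\psi^*$ is the infimum of all asymptotic bounds.*

**Proof.** See Appendix A. ∎

**Remark 3.** Given (3), the proof of (ii)⇒(iii) follows Lee and Dullerud (2006) and Lutz and Stilwell (2014, Lemma 8). The variables $S_e$ and $W_s$ are not needed to decide stability. Theorem 3 shows that they are needed to obtain the right size of $\psi$. Lyapunov functions for first-moment stability are themselves known; see Ogura and Martin (2014).

**Remark 4.** For fixed $\lambda$ and $\nu$, either of the following choices makes the minimization of $\psi$ a semidefinite program.

First, fix positive $q_0,q_1,q_2$ with sum one. By the Cauchy–Schwarz inequality, $W_s(z)=(g\,z^\top Q_sz)^{1/2}$ satisfies (7) if
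$$\begin{bmatrix}Q_s&*\\S_e&gI\end{bmatrix}\succeq0,\qquad \sum_i\frac{\pi_i^2}{q_i}F_{p,i}^\top Q_tF_{p,i}\preceq\nu^2Q_s,\qquad \pi_1^2G_p^\top Q_tG_p\preceq gI.$$

Second, suppose that $b_H\le\nu^H$ for some $H\ge1$. On $\mathcal G_M$ with $M\ge H$, take a scalar variable $\varsigma$ and put, for $s=p_0\cdots p_{M-1}$,
$$W_s(z)=\varsigma\sum_{k=0}^{H-1}\nu^{-k}\,\mathbb E\|\Phi_{p_0\cdots p_{k-1}}z\|,\qquad g=\varsigma\pi_1\bar G\sum_{k=0}^{H-1}\nu^{-k}b_k.\tag{9}$$
Then $\nu^{-1}\sum_i\pi_iW_t(F_{p_0,i}z)$ is the sum defining $W_s(z)$, taken over $1\le k\le H$. Its term $k=H$ is at most the term $k=0$. Hence (7) holds whenever $\|S_e\|\le\varsigma$ for all $e$.

**Corollary 1.** *Some dwell time makes the system practically stable if and only if every $\mathcal L_p$ has spectral radius less than one.*

**Proof.** Necessity follows from constant signals. Conversely, let $\|\mathcal L_p^k(I)\|\le c\eta^k$ for all $p,k$, with $c\ge1$ and $\eta<1$. A word in $\mathcal W_k$ consists of at most $k/\tau+2$ constant pieces. Thus $\rho\le c^{1/\tau}\eta<1$ for large $\tau$. ∎

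### 3.2 The size of the least asymptotic bound

We now fix the matrices and $\tau$, and let $(\bar\alpha,\bar\beta)$ vary in a compact set $\mathcal K\subset(0,1)^2$. This set may cross the stability boundary $\rho=1$. The notation $f\asymp f'$ means $c^{-1}f'\le f\le cf'$, with $c$ depending only on the matrices, $\tau$ and $\mathcal K$.

Define the reachable subspaces by $\mathcal R(\emptyset)=\{0\}$ and $\mathcal R(\omega p)=\operatorname{range}G_p+\sum_iF_{p,i}\mathcal R(\omega)$.

**Assumption 1.** The attack-free loop $x(k+1)=(A_{\sigma(k)}+B_{\sigma(k)}K_{\sigma(k)})x(k)$ is exponentially stable, uniformly over admissible signals.

**Assumption 2.** There is $L\ge1$ such that $\mathcal R(\omega\xi)=\mathcal R(\xi)$ whenever $\omega\xi$ is admissible and $|\xi|=L$.

**Assumption 3.** There is $L\ge1$ such that, for each $\omega\in\mathcal W_L$, the $3^L$ possible values of $\Phi_\omega$ span $\mathbb R^{d\times d}$.

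None of these involves the attack probabilities. Assumption 3 is a switched form of the spanning condition of Sanz et al. (2010).

**Proposition 1.** *Assumption 2 holds if $m=1$. It also holds if $\tau>n_x$ and, for every $p$, the matrix $A_p$ is invertible, $(A_p,B_p)$ is controllable and $K_p$ has full row rank. If $n_u\le n_x$, Assumption 3 holds for all $(A_p,B_p,K_p)_{p=1}^m$ outside a proper algebraic set.*

**Proof.** See Appendix B. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold. There is a constant $c$, depending only on the matrices, $\tau$ and $\mathcal K$, such that*
$$\psi_{\rm w}\le\psi^*\le c\,\psi_{\rm w}$$
*at every point of $\mathcal K$ with $\rho<1$.*

**Proof.** See Appendix C. ∎

**Remark 5.** Deterministic systems behave differently. For $x(k+1)=\sqrt\rho\,x(k)+w(k)$ with $|w|\le1$, random signs give the bound $(1-\rho)^{-1}$, whereas a constant input gives $(1-\sqrt\rho)^{-2}$. In (3), the first moment keeps a stability margin when the second moment loses it (Lemma 1 below). What a bounded attacker gains by aligning with the state is controlled by the first moment.

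For one mode, formula (C.2) below expresses $\psi_{\rm w}$ through a linear equation. This gives the following consequence.

**Corollary 2.** *Let $m=1$ and let $A_1+B_1K_1$ be Schur stable. On the part of $\mathcal K$ where $\rho<1$, one has $\psi^*\asymp\gamma^2\operatorname{tr}(G_1^\top XG_1)$, where $X=\mathcal L_1(X)+C^\top C$.*

**Theorem 3.** *Let Assumptions 1 and 3 hold, and consider the points of $\mathcal K$ with $\rho<1$.*

*(a) One has*
$$\psi^*\asymp\frac{\gamma^2}{1-\rho}.$$
*Moreover, on a graph $\mathcal G_M$ with $M\asymp(1-\rho)^{-1}$, conditions (6) and (7) have a solution of the form (9) for which $\psi\asymp\psi^*$.*

*(b) Suppose in addition that $\sup_k\|A_{\sigma(k-1)}\cdots A_{\sigma(0)}\|=\infty$ for every admissible $\sigma$, as is the case if all $|\det A_p|>1$. Then*
$$\psi_{\rm ms}\asymp\frac{\gamma^2}{(1-\rho)^2}.$$

**Proof.** See Appendix D. ∎

**Remark 6.** The proof of Theorem 1 in Zhao et al. (2024) uses (2) only to bound $\epsilon\|x_a(k)\|^2$ under an expectation. The same is true of every quadratic Lyapunov argument with deterministic multipliers, even when its matrices depend on a clock or on a switching path. Any bound proved in this way is at least $\psi_{\rm ms}$. Under the hypotheses of Theorem 3(b), it therefore exceeds both $\psi^*$ and the bound of part (a) by at least a factor of order $(1-\rho)^{-1}$.

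**Remark 7.** The regime $\rho\to1$ does occur. Under Assumption 1, $\rho<1$ for small attack probabilities. Runs of DoS give $\rho\ge\bar\beta\min_p|\det A_p|^{2/n_x}$, and $\rho$ is continuous on $(0,1)^2$ (Appendix C). So if all $|\det A_p|>1$, some segment in $(0,1)^2$ crosses the stability boundary.

### 3.3 The least security level

Assumptions 1–3 are not used in this subsection. Let $\rho<1$, fix $z_0$, and put
$$\bar a=\sup_{k\ge0}a_k,\qquad Z=\sqrt{\bar a}\,\|z_0\|+\gamma\bar G\sum_{k\ge0}\sqrt{a_k},\qquad X_\omega=\mathcal L_\omega(C^\top C).$$
Upper bounds for $\bar a$ and $Z$ suffice, and any $M$ with $a_M<1$ provides them.

Given $\delta>0$, partition $\mathbb R^d$ into cubes of diameter $\delta$, and choose a finite $\delta$-net $\mathcal N$ inside the ball $\|w\|\le\gamma$. Start from $\mathcal H_\emptyset=\{(0,0)\}\subset\mathbb R^d\times\mathbb R$. For an admissible word $p\omega$, form all pairs
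$$h=\sum_i\pi_iF_{p,i}^\top h_i+\pi_1F_{p,1}^\top X_\omega G_pw,\qquad f=\sum_i\pi_if_i+\pi_1\big(2h_1^\top G_pw+w^\top G_p^\top X_\omega G_pw\big),\tag{10}$$
with $w\in\mathcal N$ and $(h_i,f_i)\in\mathcal H_\omega$ for $i=0,1,2$. Among the pairs whose $h$ lies in a given cube, keep one with the largest $f$. The kept pairs form $\mathcal H_{p\omega}$. Finally, let
$$J_\omega(z)=z^\top X_\omega z+\max_{(h,f)\in\mathcal H_\omega}(2h^\top z+f),\qquad \hat\ell=\max_{k\le N}\max_{\omega\in\mathcal W_k}J_\omega(z_0).$$
This is dynamic programming with pruning, in the spirit of Lincoln and Rantzer (2006).

**Theorem 4.** *If $\rho<1$, then*
$$0\le\ell^*(z_0)-\hat\ell\le2Z^2\sqrt{a_N}+2N\delta Z(1+2\bar a\bar G).\tag{11}$$
*The recursion supplies a signal and an attack that attain $\hat\ell$. For fixed system data, probabilities and $z_0$, both $\ell^*(z_0)$ and $\psi^*$ are obtained to accuracy $\varepsilon$ in a number of arithmetic operations polynomial in $1/\varepsilon$.*

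**Proof.** See Appendix E. ∎

**Remark 8.** The degree of this polynomial depends on the dimensions, $m$ and $\rho$. Likewise, the size of $\mathcal G_M$ can grow exponentially with $M$. No efficiency in these parameters is claimed.

## 4 Numerical examples

Both examples can be checked by hand. They use the scalar modes
$$(A_1,B_1,K_1)=(2,1,-2),\qquad (A_2,B_2,K_2)=(2,0.1,-20).$$

### 4.1 Example 1

Let $\bar\alpha=\bar\beta=0.01$. We first show that Theorem 1 of Zhao et al. (2024) gives no dwell time at all. In its notation, let $|\cdot|$ be the norm defined by $P_1$, and let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors. The condition $\Psi_1^{11}\preceq0$ gives $0.99|\mathbf e_2|^2\le|\mathbf e_1|^2$. The condition $c<1$ gives $1+\rho_u<100$, so $\Omega_{12}\preceq0$ gives $|\mathbf e_2-20\mathbf e_1|<10|\mathbf e_2|$. Hence $20|\mathbf e_1|<11|\mathbf e_2|$, which contradicts the first inequality.

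In fact the least dwell time is 2. A clean step in mode 2 followed by DoS in mode 1 multiplies $x$ by $-20$. For $\tau=1$ this gives $\rho^2\ge400\pi_0\pi_2>1$.

For $\tau=2$, the inequality $(2x+B_pu)^2\le8x^2+2B_p^2u^2$ shows that, for $y,v\ge0$,
$$\mathcal L_p(\operatorname{diag}(y,v))\preceq\operatorname{diag}\big(0.12y+K_p^2v,\ 0.02B_p^2y+0.01v\big).$$
On the clock graph take
$$P_{(1,1)}=\operatorname{diag}(2,0.12),\qquad P_{(1,2)}=\operatorname{diag}(5,0.3),$$
$$P_{(2,1)}=\operatorname{diag}(13,0.013),\qquad P_{(2,2)}=\operatorname{diag}(54,0.013).$$
Then $\mathcal L_p(P_t)\preceq0.9P_s$ on all six edges. So (6) holds with $\lambda=0.95$, $S_e=0$ and large $\epsilon$.

### 4.2 Example 2

Let $\bar\beta=0$ and $0<\bar\alpha<1/4$. This case lies outside Theorems 2 and 3, but it displays the same orders in closed form. In both modes, $x(k+1)=2\alpha(k)(x(k)-x_a(k))$, and $\rho=4\bar\alpha$.

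Apply Theorem 1 on a graph with one node, taking
$$P=\operatorname{diag}(1,0),\quad S_e=[-\rho\ \ 0],\quad W(z)=\rho|x|,\quad \lambda=\epsilon=\rho,\quad \nu=\rho/2,\quad g=\rho^2/2.$$
The attack $x_a=-\gamma\operatorname{sign}x$, with $\operatorname{sign}0=1$, gives equality in both recursions (A.1). Hence the bound $\psi$ in (8) is exact.

Under the mean square constraint, $s_k=(\mathbb Ex^2(k))^{1/2}$ satisfies $s_{k+1}\le\sqrt\rho\,(s_k+\gamma)$. Equality holds for $x_a(0)=\gamma$ and $x_a(k)=-\gamma x(k)/s_k$, $k\ge1$. Therefore
$$\psi_{\rm w}=\frac{\rho\gamma^2}{1-\rho},\qquad \psi=\psi^*=\frac{2+\rho}{2-\rho}\cdot\frac{\rho\gamma^2}{1-\rho},\qquad \psi_{\rm ms}=\frac{\rho\gamma^2}{(1-\sqrt\rho)^2}.$$

*Table 1. The three bounds for $\gamma=1$.*

| $\bar\alpha$ | White attack, $\psi_{\rm w}$ | Theorem 1, $\psi=\psi^*$ | Floor for quadratic arguments, $\psi_{\rm ms}$ |
|---|---|---|---|
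| 0.16 | 1.78 | 3.45 | 16 |
| 0.2025 | 4.26 | 10.07 | 81 |
| 0.2401 | 24.25 | 69.06 | 2401 |
| 0.249001 | 249.25 | 743.8 | 249001 |

## 5 Conclusion

For given gains and time-dependent switching with a dwell time, practical stability under Bernoulli deception and DoS attacks has been characterized exactly, and the least security level has been made computable. Under the assumptions of Section 3.2, adaptive deception is comparable to white noise, and a first-moment function recovers the correct order of the asymptotic bound. Gain synthesis and state-dependent switching are not covered here.

## Appendix A. Proof of Theorem 1

(a) Let $s_0,s_1,\dots$ be a path labelled by $\sigma$. Put $V_k=\mathbb E\{z^\top(k)P_{s_k}z(k)\}$ and $U_k=\mathbb E\,W_{s_k}(z(k))$. The outcome $\theta(k)$ is independent of $\mathcal F_k$. With $z=z(k)$, $w=x_a(k)$ and $e$ the edge used at time $k$, condition (6) therefore gives
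$$\mathbb E\{z^\top(k+1)P_{s_{k+1}}z(k+1)\mid\mathcal F_k\}\le\lambda z^\top P_{s_k}z+2w^\top S_ez+\epsilon\|w\|^2.$$
Together with (2) and (7), this yields
$$V_{k+1}\le\lambda V_k+2\gamma U_k+\epsilon\gamma^2,\qquad U_{k+1}\le\nu U_k+g\gamma.\tag{A.1}$$
Thus $U_k\le\nu^kU_0+g\gamma/(1-\nu)$, and
$$\mathbb E\|x(k)\|^2\le V_k\le\lambda^kV_0+(1-\lambda^k)\psi+2\gamma U_0\sum_{j<k}\lambda^{k-1-j}\nu^j.$$
The last sum is at most $1/(1-\nu)$, which proves (8). It also decays exponentially in $k$. Since $2\gamma U_0\le\gamma^2+U_0^2$, an estimate of the form (5) follows.

(b) *(i)⇒(ii).* Take $x_a=0$ in (5) and scale $z(0)$ to infinity. This gives $\mathbb E\|x(k)\|^2\le c\eta^k\|z(0)\|^2$. Also,
$$\mathbb E\|u(k)\|^2=\pi_2\mathbb E\|u(k-1)\|^2+\pi_0\mathbb E\|K_{\sigma(k)}x(k)\|^2$$
with $\pi_2<1$. So $\mathbb E\|z(k)\|^2$ decays exponentially, uniformly in $\sigma$, and $\rho<1$.

*(ii)⇒(iii).* Choose $\rho<\lambda_0<\lambda<1$ and $M\ge1$ with $a_M\le\lambda_0^M$. For $s=p_0\cdots p_{M-1}$ let
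$$P_s=\sum_{k=0}^{M-1}\lambda_0^{-k}\mathcal L_{p_0\cdots p_{k-1}}(I)\succeq I.$$
On each edge,
$$\mathcal L_{p_0}(P_t)=\lambda_0\big(P_s-I+\lambda_0^{-M}\mathcal L_s(I)\big)\preceq\lambda_0P_s.$$
The upper left block of (6) is therefore negative definite, and (6) holds with $S_e=0$ for large $\epsilon$.

*(iii)⇒(i).* Apply (a) with $W_s=0$ and $g=0$.

Finally, taking $z(0)=0$ in (5) shows that every asymptotic bound is at least $\psi^*$. By superposition and Minkowski's inequality,
$$(\mathbb E\|x(k)\|^2)^{1/2}\le\sqrt{a_k}\,\|z(0)\|+\sqrt{\psi^*}.$$
Hence every number larger than $\psi^*$ is an asymptotic bound. ∎

## Appendix B. Proof of Proposition 1

If $m=1$, the subspaces $\mathcal R(\omega)$ increase with $|\omega|$ and remain constant once two consecutive ones agree. So $L=d$ works.

In the second case, every word in $\mathcal W_{2n_x+1}$ contains $n_x+1$ consecutive copies of some mode $p$. After these steps, the reachable subspace contains the ranges of $F_{p,1}^jG_p$ for $0\le j\le n_x$. These are the ranges of $\begin{bmatrix}B_p\\I\end{bmatrix}$ and of $\begin{bmatrix}A_p^jB_p\\0\end{bmatrix}$, $1\le j\le n_x$, which span $\mathbb R^d$. Every $F_{q,2}$ is invertible, so the subspace stays equal to $\mathbb R^d$. Thus $L=2n_x+1$ works.

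For fixed $L$, the data violating Assumption 3 form an algebraic set. It is therefore enough to find one example that satisfies it. Take all modes equal to $(A,B,K)$, where $A$ is diagonal with distinct nonzero entries, $B$ and $K$ have rank $n_u$, and $BK$ has no zero entry. Drop the mode index, and let $\mathcal A$ be the unital algebra generated by $F_0,F_1,F_2$.

Polynomials in $F_1$ give the projection onto each of the first $n_x$ coordinates, and the projection onto the last $n_u$ coordinates. Multiply
$$F_0-F_1=\begin{bmatrix}BK&0\\K&0\end{bmatrix}\qquad\text{and}\qquad \Theta:=F_2-F_1=\begin{bmatrix}0&B\\0&I\end{bmatrix}$$
on both sides by these projections. This shows that $\mathcal A$ contains every matrix supported in the upper left block, as well as $\begin{bmatrix}0&0\\K&0\end{bmatrix}$ and $\begin{bmatrix}0&B\\0&0\end{bmatrix}$. By the rank conditions, their products span the other three blocks. So $\mathcal A=\mathbb R^{d\times d}$.

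Since $\Theta\ne0$, the space $\mathbb R^{d\times d}$ is spanned by finitely many matrices $\Psi\Theta\Psi'$, where $\Psi,\Psi'$ are products of the $F_i$. Since $\Theta^2=\Theta$, we may replace $\Theta$ by any positive power. All these matrices then become linear combinations of products of one common length $L$. ∎

## Appendix C. Proof of Theorem 2

**Lemma 1.** *Under Assumption 1, there is $H\ge1$ such that $b_H\le1/2$ at every point of $\mathcal K$ with $\rho\le1$.*

For independent products without a switching signal, related rigidity results for moment growth rates appear in Protasov and Voynov (2014) and Morris (2016). The proof below combines the invariant subspace reduction used for the joint spectral radius (Berger and Wang (1992); Elsner (1995)) with the square root of a martingale, an idea going back to Kakutani (1948).

**Proof.** First fix a point of $(0,1)^2$. We prove a more general claim. Attach a Euclidean space $E_s$ to each node of the clock graph, and linear maps $F_{e,i}:E_s\to E_t$ to each edge $e=(s,p,t)$. Define $\Phi$, $a_k$, $b_k$ and $\rho$ along paths, as in (4). Let $r_k$ be the largest norm of a product of length $k$ in which all outcomes are $0$.

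*Claim: if $\rho\le1$ and $r_k\to0$, then $b_k$ decays exponentially.*

For (3), Assumption 1 gives $r_k\to0$. We use induction on $\sum_s\dim E_s$, the zero-dimensional case being trivial. Let $E_s'$ be the subspace of those $z\in E_s$ for which $\mathbb E\|\Phi z\|^2$ is bounded over all paths from $s$. Since all $\pi_i>0$, we have $F_{e,i}E_s'\subseteq E_t'$.

**Case 1: all $E_s'$ are zero.** Any $\Sigma\succeq0$ of trace one on $E_s$ dominates $zz^\top$ for some $z\ne0$. Hence some path from $s$ has $\operatorname{tr}\mathbb E\{\Phi\Sigma\Phi^\top\}>2$. By compactness, its length can be bounded by a number $k_0$ independent of $s$ and $\Sigma$. Normalizing and repeating $j$ times gives a path of length between $j$ and $jk_0$ that multiplies the trace by more than $2^j$. Thus $\rho\ge2^{1/k_0}$, and this case cannot occur.

**Case 2: some $E_s'$ is nonzero and some $E_s'$ is proper.** In the splittings $E_s=E_s'\oplus(E_s')^\perp$, all maps are block triangular. Both diagonal families satisfy the hypotheses and have smaller total dimension. By induction, their products have expected norm at most $c\eta^k$ for some $\eta\in(0,1)$.

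The off-diagonal block of a product of length $k$ is a sum of $k$ terms. Each term consists of three independent factors: a product from one diagonal family, one off-diagonal block, and a product from the other family. The expected norm of the sum is therefore $O(k\eta^k)$, and the claim follows.

**Case 3: $E_s'=E_s$ for all $s$.** Then $\bar a=\sup_ka_k$ is finite. Choose $T$ with $r_T\le1/(4\bar a)$. Suppose that an unforced trajectory with $\|z(0)\|=1$, along a path of length $N=nT$, satisfies $\mathbb E\|z(N)\|\ge1$. Put
$$Y_j=\big(\mathbb E\{\|z(N)\|^2\mid\mathcal F_j\}\big)^{1/2}.$$
Then $Y_j^2$ is a martingale and $Y_j$ is a supermartingale. Moreover, $Y_j\le\sqrt{\bar a}\,\|z(j)\|$ and $\mathbb EY_j\ge1$.

Let $\mathcal E_j$ be the event $Y_j>\|z(j)\|/(2\sqrt{\bar a})$. Since $\mathbb E\|z(j)\|\le\sqrt{\bar a}$, we have $\mathbb E\{Y_j\mathbf 1_{\mathcal E_j}\}\ge1/2$. On $\mathcal E_j$, a run of $T$ clean steps gives
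$$Y_{j+T}\le\sqrt{\bar a}\,r_T\|z(j)\|<Y_j/2.$$
On this event the ratio $y=Y_{j+T}/Y_j$ has $\mathbb E\{y^2\mid\mathcal F_j\}=1$, so
$$\mathbb E\{y\mid\mathcal F_j\}=1-\tfrac12\mathbb E\{(1-y)^2\mid\mathcal F_j\}\le1-\pi_0^T/8.$$
Hence $\mathbb EY_{j+T}\le\mathbb EY_j-\pi_0^T/16$. Summing over the $n$ blocks gives $1\le\sqrt{\bar a}-n\pi_0^T/16$, which is false for large $n$.

Let $\phi_k$ be the maximum of $\mathbb E\|\Phi z\|$ over paths of length $k$ and $\|z\|\le1$. We have shown that $\phi_N<1$ for some $N$. The sequence $\phi_k$ is submultiplicative, and $b_k\le\phi_k\max_s\dim E_s$. This proves the claim.

It remains to obtain uniformity. If $\pi_i'\le t\pi_i$ for all $i$, then $a_k'\le t^ka_k$ and $\rho'\le t\rho$. So $\rho$ is continuous on $(0,1)^2$, and $\mathcal K\cap\{\rho\le1\}$ is compact. The open sets $\{b_k<1/2\}$ cover it. Take a finite subcover, and let $H$ be the product of its indices. Submultiplicativity gives $b_H\le1/2$. ∎

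**Proof of Theorem 2.** Constants below depend only on the matrices, $\tau$ and $\mathcal K$. Let $z(0)=0$. By Lemma 1, $\sum_kb_k$ is uniformly bounded. So every attack satisfying (2) has
$$\mathbb E\|z(j)\|\le\gamma\bar G\sum_kb_k\le c\gamma.$$

Fix an admissible $\sigma$ and a terminal time $N$. Put
$$X_j=\mathcal L_{\sigma[j,N)}(C^\top C),\qquad D_j=\pi_1G_{\sigma(j)}^\top X_{j+1}F_{\sigma(j),1},\qquad v_j=\mathbb E\{z^\top(j)X_jz(j)\}.$$
Then $v_0=0$ and $v_N=\mathbb E\|x(N)\|^2$. For any square-integrable adapted attack, (3) gives
$$v_{j+1}=v_j+2\mathbb E\{x_a^\top(j)D_jz(j)\}+\pi_1\mathbb E\{x_a^\top(j)G_{\sigma(j)}^\top X_{j+1}G_{\sigma(j)}x_a(j)\}.\tag{C.1}$$

Let $\mathcal R_j=\mathcal R(\sigma[0,j))$ and $\chi_j=\max\{y^\top X_jy:y\in\mathcal R_j,\ \|y\|\le1\}$. Both $G_{\sigma(j)}x_a(j)$ and $F_{\sigma(j),1}z(j)$ belong to $\mathcal R_{j+1}$. Under (2), the Cauchy–Schwarz inequality and the first-moment bound therefore give
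$$\mathbb E\|x(N)\|^2\le c'\gamma^2\sum_{j=1}^N\chi_j.$$

For the white attack the cross term in (C.1) vanishes, and
$$\mathbb E\|x(N)\|^2=\frac{\pi_1\gamma^2}{n_x}\sum_{l<N}t_l,\qquad t_l=\operatorname{tr}(G_{\sigma(l)}^\top X_{l+1}G_{\sigma(l)}).\tag{C.2}$$
With $j'=\max\{0,j-L\}$, we have $\sum_{l=j'}^{j-1}t_l=\operatorname{tr}(X_j\Sigma_j)$, where
$$\Sigma_j=\sum_{l=j'}^{j-1}\mathbb E\{\Phi_{\sigma[l+1,j)}G_{\sigma(l)}G_{\sigma(l)}^\top\Phi_{\sigma[l+1,j)}^\top\}.$$
The range of $\Sigma_j$ is $\mathcal R(\sigma[j',j))$, which equals $\mathcal R_j$ by Assumption 2. Only finitely many words of length at most $L$ occur, and the $\pi_i$ are bounded below on $\mathcal K$. Hence the nonzero eigenvalues of $\Sigma_j$ are at least a constant $c''>0$, and $\operatorname{tr}(X_j\Sigma_j)\ge c''\chi_j$.

Summing over $j$ gives $c''\sum_j\chi_j\le L\sum_lt_l$. So every attack satisfying (2) yields at most a constant times (C.2). Taking suprema over $\sigma$ and $N$ completes the proof. ∎

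## Appendix D. Proof of Theorem 3

All constants depend only on the matrices, $\tau$ and $\mathcal K$. Runs of DoS preserve $u$, so $\rho\ge\bar\beta$. The subspace $\{u\in\operatorname{range}K_p\}$ is invariant under all $F_{p,i}$. Assumption 3, applied to a constant word, therefore forces $K_p$ to have full row rank. In particular, $G_p\ne0$.

**Step 1: growth of $a_k$.** For $\omega\in\mathcal W_L$ and unit vectors $y,z$, Assumption 3 gives $\mathbb E(y^\top\Phi_\omega z)^2>0$. By compactness there is $c_0\in(0,1]$ such that
$$\mathcal L_\omega(P)\succeq c_0\|P\|I\qquad(P\succeq0,\ \omega\in\mathcal W_L).\tag{D.1}$$

We use a concatenation argument of the kind found in Feng and Käenmäki (2011). Any two nonempty admissible words can be joined by inserting $\tau L$ copies of the last letter of the first word and $\tau L$ copies of the first letter of the second. With $\kappa_0=c_0^{-2\tau}$, (D.1) gives $a_{k+2\tau L+l}\ge a_ka_l/\kappa_0$. Iterating and taking roots yields $\rho^{k+2\tau L}\ge a_k/\kappa_0$. Thus
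$$\rho^k\le a_k\le\kappa_0\rho^k.\tag{D.2}$$

**Step 2: matrices that stay bounded as $\rho\to1$.** Put $\Gamma(\emptyset)=I$. For an admissible word $p\omega$, let $Y=\rho^{-1}\mathcal L_p(\Gamma(\omega))$. Set $\Gamma(p\omega)=Y$ if $Y\succeq I$, and $\Gamma(p\omega)=Y+I$ otherwise. In the second case call $p\omega$ a *reset word*, and count $\emptyset$ as a reset word too. By construction and (D.2),
$$\Gamma(\omega)\succeq I,\qquad \mathcal L_p(\Gamma(\omega))\preceq\rho\,\Gamma(p\omega),\qquad \|\Gamma(p\omega)\|\le(1+\kappa_0)\|\Gamma(\omega)\|.$$

Let $\zeta\xi$ be a reset word with $|\zeta|=L$. Its matrix $Y$ satisfies
$$Y\succeq\rho^{-L}\mathcal L_\zeta(\Gamma(\xi))\succeq c_0\|\Gamma(\xi)\|I.$$
Since $Y\not\succeq I$, we get $\|\Gamma(\xi)\|<1/c_0$. Hence every reset word, including those shorter than $L$, has $\|\Gamma\|\le(1+\kappa_0)^L/c_0$.

Write an arbitrary admissible word as $\zeta\xi$, where $\xi$ is its longest reset suffix. Then $\Gamma(\zeta\xi)=\rho^{-|\zeta|}\mathcal L_\zeta(\Gamma(\xi))$. By (D.2), all admissible words satisfy
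$$I\preceq\Gamma(\omega)\preceq\kappa I,\qquad \kappa=\kappa_0(1+\kappa_0)^L/c_0.$$

**Step 3: the upper bound in (a).** Take $H$ from Lemma 1, and put
$$\nu=2^{-1/H},\qquad \lambda=\frac{1+\rho}2,\qquad M=\max\Big\{H,\Big\lceil\frac{2\kappa}{1-\rho}\Big\rceil\Big\}.$$
For a node $s=p_0\cdots p_{M-1}$ of $\mathcal G_M$, let $P_s=\frac1M\sum_{k=0}^{M-1}\Gamma(p_0\cdots p_{k-1})$. Then $I\preceq P_s\preceq\kappa I$. On every edge,
$$\mathcal L_{p_0}(P_t)\preceq\frac\rho M\sum_{k=1}^{M}\Gamma(p_0\cdots p_{k-1})\preceq\Big(\rho+\frac\kappa M\Big)P_s\preceq\lambda P_s.$$
So (6) holds with $S_e=\pi_1G_p^\top P_tF_{p,1}$ and $\epsilon=\kappa\bar G^2$. Condition (7) holds with (9) and $\varsigma=\kappa\bar G\max_p\|A_p\|$. The numbers $\epsilon$, $g$ and $(1-\nu)^{-1}$ are uniformly bounded. Therefore $\psi^*\le\psi\le c\gamma^2/(1-\rho)$.

**Step 4: the lower bound in (a).** Let $n=\lceil(1-\rho)^{-1}\rceil$ and $N=n+L$. Choose $\sigma$ so that $\sigma[0,n)$ attains $a_n$, and define $X_j,D_j,v_j$ as in Appendix C.

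By (D.1), $X_n\succeq c_0I$, so $\|X_0\|\ge c_0\rho^n$. Also $\|X_0\|\le a_j\|X_j\|\le\kappa_0\|X_j\|$ for $j\le N$. Applying (D.1) again gives, for $j\le n$,
$$X_j\succeq c_0\|X_{j+L}\|I\succeq c_0^2\kappa_0^{-1}\rho^nI.$$
Now $\ln\rho\ge-(1-\rho)/\rho$, so $\rho^n\ge\rho e^{-1/\rho}\ge\bar\beta e^{-1/\bar\beta}$. Thus, for a constant $c_1>0$,
$$c_1I\preceq X_j\preceq\kappa_0I\qquad(0\le j\le n).\tag{D.3}$$
By (C.2),
$$\psi^*\ge\psi_{\rm w}\ge n\,\pi_1c_1\gamma^2\min_p\|G_p\|^2/n_x.$$
This proves (a).

**Step 5: $D_l$ is large in every window.** Assume the hypothesis of (b), and keep the signal of Step 4. Let $K_p^+$ be a right inverse of $K_p$. Then $F_{p,i}=F_{p,1}+G_p\Delta_{p,i}$, with $\Delta_{p,0}=[I\ \ 0]$, $\Delta_{p,1}=0$ and $\Delta_{p,2}=[0\ \ K_p^+]$. Expand $X_l=\mathcal L_{\sigma(l)}(X_{l+1})$ and drop the nonnegative terms that are quadratic in $\Delta_{p,i}$. For all $y$ this gives
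$$(F_{\sigma(l),1}y)^\top X_{l+1}(F_{\sigma(l),1}y)-y^\top X_ly\le c\|D_l\|\|y\|^2.\tag{D.4}$$

There is $T$ such that every word in $\mathcal W_T$ has a prefix $p_0\cdots p_{k-1}$ with
$$\|A_{p_{k-1}}\cdots A_{p_0}\|^2\ge(\kappa_0+1)/c_1.$$
Otherwise König's lemma would give an admissible signal with bounded open-loop products.

Take a window $[j,j+T)\subseteq[0,n)$ and such a prefix of $\sigma[j,j+T)$, of length $k$. Set $y_{l+1}=F_{\sigma(l),1}y_l$, starting from a unit vector $y_j$ that maximizes $\|y_{j+k}\|$. By (D.3),
$$y_{j+k}^\top X_{j+k}y_{j+k}-y_j^\top X_jy_j\ge1.$$
The norms $\|y_l\|$ are at most $\max\{1,\max_p\|A_p\|\}^T$. Summing (D.4) therefore shows that every such window contains an instant $l$ with $\|D_l\|\ge c_2$, for a constant $c_2>0$.

**Step 6: proof of (b).** The instants $1,\dots,n-1$ contain $r=\lfloor(n-1)/(L+T)\rfloor$ disjoint blocks of length $L+T$. Among the last $T$ instants of each block, select one instant $l$ with $\|D_l\|\ge c_2$.

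Let $x_a(0)$ have norm $\gamma$ and maximize $\|G_{\sigma(0)}x_a(0)\|$. At the selected instants put
$$x_a(l)=\gamma\,D_lz(l)\big/\big(\mathbb E\|D_lz(l)\|^2\big)^{1/2},$$
and put $x_a=0$ at all other times. Choose a constant $c_3>0$ such that $v_1\ge c_3^2\gamma^2$ and $c_3^2\le c_0c_2^2/\kappa_0$.

By (C.1), $v_j$ is nondecreasing, and it is constant over steps without injection. The $L$ steps before a selected instant carry no injection. So (D.1) and (D.3) give
$$\mathbb E\|D_lz(l)\|^2\ge c_0c_2^2\,\mathbb E\|z(l-L)\|^2\ge c_3^2v_{l-L}=c_3^2v_l>0.$$
Inductively, the attack is thus well defined, and $\mathbb E\|x_a(k)\|^2\le\gamma^2$ for all $k$. At a selected instant, (C.1) and $v_l\ge c_3^2\gamma^2$ give
$$v_{l+1}\ge v_l+2c_3\gamma\sqrt{v_l}\ge\big(\sqrt{v_l}+c_3\gamma/2\big)^2.$$
Consequently,
$$\sqrt{\psi_{\rm ms}}\ge\sqrt{v_N}\ge\frac{c_3\gamma(r+1)}2\ge\frac{c_3\gamma}{2(L+T)(1-\rho)}.$$
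Conversely, Minkowski's inequality and (D.2) give
$$\sqrt{\psi_{\rm ms}}\le\gamma\bar G\sum_k\sqrt{a_k}\le\frac{2\gamma\bar G\sqrt{\kappa_0}}{1-\rho}.$$
This proves (b). ∎

## Appendix E. Proof of Theorem 4

By Minkowski's inequality, $\mathbb E\|z(k)\|^2\le Z^2$ for all admissible signals and all attacks satisfying (2), whether $z(0)=z_0$ or $z(0)=0$. Let $\Lambda_k(z)$ be the supremum of $\mathbb E\|x(k)\|^2$ at the fixed time $k$, with $z(0)=z$. Put $\ell_N=\max_{k\le N}\Lambda_k(z_0)$.

**Lower bound.** For each $(h,f)\in\mathcal H_\omega$ there is an attack, depending only on past outcomes, such that
$$\mathbb E\|x(|\omega|)\|^2=z^\top X_\omega z+2h^\top z+f$$
for every initial state $z$. This follows by induction from (10): inject $w$ first, and after outcome $i$ continue with the attack belonging to $(h_i,f_i)$. Hence $\hat\ell$ is attained, and $\hat\ell\le\ell_N\le\ell^*(z_0)$. The displayed quadratic is nonnegative and $f\le Z^2$, so $\|h\|\le\sqrt{\bar a}\,Z$.

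**Discretization error.** Let $z^+$ and $\hat z^+$ be the successors of $z$ in mode $p$ under injections $w$ and $\hat w\in\mathcal N$, where $\|w-\hat w\|\le\delta$. Before pruning, (10) represents $\mathbb EJ_\omega(\hat z^+)$ exactly, because the three pairs $(h_i,f_i)$ can be maximized separately. Pruning moves $h$ by at most $\delta$ and does not decrease $f$. Thus
$$\mathbb EJ_\omega(\hat z^+)\le J_{p\omega}(z)+2\delta\|z\|.$$
The function $J_\omega$ is convex, and it has a subgradient at $z^+$ of norm at most $2\bar a(\|z^+\|+Z)$. Therefore
$$J_\omega(z^+)\le J_\omega(\hat z^+)+2\bar a\bar G\delta(\|z^+\|+Z).$$
Apply both inequalities along any trajectory from $z_0$, take expectations, and sum over at most $N$ steps. Since $J_\emptyset(z)=\|Cz\|^2$, this gives
$$\ell_N\le\hat\ell+2N\delta Z(1+2\bar a\bar G).$$

**Truncation error.** For $k>N$, split $x(k)$ into the free response from $z(k-N)$ and the response to the last $N$ injections. The first part has mean square at most $a_NZ^2$. Conditioning on $\mathcal F_{k-N}$ shows that the second has mean square at most $\Lambda_N(0)$. The parallelogram law, applied to the attacks $x_a$ and $-x_a$, gives $\Lambda_N(0)\le\Lambda_N(z_0)$. Hence
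$$\sqrt{\ell^*(z_0)}\le\sqrt{\ell_N}+Z\sqrt{a_N}.$$
Since $\ell_N\le\ell^*(z_0)\le Z^2$, we obtain $\ell^*(z_0)-\ell_N\le2Z^2\sqrt{a_N}$. This proves (11).

**Operation count.** The sequence $a_N$ decays exponentially. Accuracy $\varepsilon$ is therefore reached with $N=O(\log(1/\varepsilon))$ and $1/\delta=O(N/\varepsilon)$. Each $\mathcal H_\omega$ has $O(\delta^{-d})$ elements, and $\mathcal N$ can be chosen with $O(\delta^{-n_x})$ elements. Each word thus produces $O(\delta^{-3d-n_x})$ pairs, and there are at most $(N+1)m^N$ words. The total is polynomial in $1/\varepsilon$. Taking $z_0=0$ gives $\psi^*$. ∎
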